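# Pair and Project: A Short Proof of the Frequency-Weighted Rate for Vector-Quantized Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-quantized calibration builds exponentially many local calibration maps from a few shared factors. Barbera et al. (2026) show that each factor is estimated at a rate set by the frequency of its codeword. Their proof solves the linearized estimating equations by block elimination and bounds each resulting term. We give a three-step proof that never solves these equations: we pair them with the error vector, bound the whole error in the norm of the population Hessian, and project onto one block. The argument is self-contained and yields the full theorem from six of the nine original assumptions, with explicit constants. A short additional computation shows that the constant of the statistical term hides no dependence on the frequencies.

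## 1 Introduction

A classifier can be well calibrated on average and still be unreliable where data are scarce. Fitting a separate correction in each region does not help, since those regions have too few samples. Barbera, Perini, De Toni, Passerini and Pugnana [1] therefore describe each region by a sequence of *codewords* and attach the calibration parameters to the codewords.

Their main guarantee [1, Theorem 2] says that the parameters of codeword $k$ have leading statistical error of order $1/\sqrt{Np_k}$. Here $N$ is the sample size and $p_k$ is the mean number of times the codeword appears in one sample. Their proof, the only one we know of, starts from a separate consistency theorem and takes nine further steps. It controls a second-order Taylor remainder, the blocks of the empirical Hessian, the inverse of an empirical Schur complement, and the leakage of gradients and residuals between blocks.

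None of these estimates is needed if the error is measured in the norm of the population Hessian. In that norm the whole statistical error has order $1/\sqrt N$, and block $k$ carries weight of order $\sqrt{p_k}$. Dividing by the weight gives the rate. Hessian-norm bounds are a standard tool of M-estimation (Section 4); our contribution is to use one in place of the blockwise analysis.

**Our Contributions.**

- $(i)$ We prove [1, Theorem 2] using only the fundamental theorem of calculus, Cauchy–Schwarz and the completion of a square. No result of [1] is invoked, and its assumptions (A7)–(A9) are not used (Theorem 1).
- $(ii)$ We make the role of $p_k$ explicit, and bound the constant of the statistical term independently of all frequencies (Proposition 1).

## 2 Background

**Preliminaries.** We work in the setting of [1]. A fixed quantizer assigns each input a sequence $\mathbf s=(s(1),\dots,s(w))$ of indices into a finite codebook $\mathcal C$. Codeword $k$ has parameter vectors $\mathbf a_k$ and $\mathbf b_k$. The calibration map at $\mathbf s$ is determined by a global class prior and the Dirichlet concentrations

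$$
\phi\Big(\sum_{i=1}^w\sigma_i^2\,\mathbf a_{s(i)}\mathbf b_{s(i)}^\top\Big)+\mathbf I,
$$

where $\phi$ is an entrywise link. As in [1], the analysis is conditional on $\boldsymbol\sigma^2$, the codebook, the quantization and the classification head.

Given $N$ i.i.d. samples, set

$$
p_k=\sum_{i=1}^w\mathbb P(s(i)=k)\le w,\qquad N_k=\sum_{n=1}^N\sum_{i=1}^w\mathbf 1\{s_n(i)=k\}.
$$

A codeword is *active* if $p_k>0$. The distribution, $w$ and $|\mathcal C|$ are fixed as $N\to\infty$.

**Parameters and losses.** The vector $\theta$ collects the prior and the factors of the active codewords, in the identifiable local coordinates used in [1]. We write $\boldsymbol\pi_k$ for one codeword block of $\theta$, either $\mathbf a_k$ or $\mathbf b_k$. On vectors and matrices, the subscript $k$ selects this block and $-k$ selects all other coordinates. The quantities $p_k$ and $N_k$ refer to the block's codeword.

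Let $\ell$ be the cross-entropy loss of one sample, $\mathcal L_N$ its empirical mean and $\mathcal L$ its expectation. The target $\theta^\star$ is a local minimizer of $\mathcal L$, and the estimator satisfies $\|\nabla\mathcal L_N(\hat\theta_N)\|_2\le\varepsilon_N$.

**Curvature.** For $A\succ0$, write $\|v\|_A=(v^\top Av)^{1/2}$. Define

$$
H=\nabla^2\mathcal L(\theta^\star),\qquad \mu_k=\lambda_{\min}(H_{kk}/p_k),\qquad Z_N=\sqrt N\,\|\nabla\mathcal L_N(\theta^\star)\|_{H^{-1}}.
$$

The matrix $H_{kk}/p_k$ is the curvature per occurrence of the codeword. It is called $\bar H_k$ in [1], where $1/\mu_k$ is absorbed into the $O_p$ notation.

## 3 Methodology

Appendix A.1 states the assumptions, with the numbering of [1]. Conditions (A1)–(A5) are local regularity conditions and provide a curvature bound $\lambda>0$. Condition (A6) limits the coupling between blocks through a constant $c\in(0,1]$.

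### 3.1 *Pair:* One Identity for the Whole Error

Let $\Delta=\hat\theta_N-\theta^\star$, and let $\bar H$ be the average of $\nabla^2\mathcal L_N$ along the segment from $\theta^\star$ to $\hat\theta_N$. Pairing the change in the gradient with $\Delta$ gives

$$
\Delta^\top\bar H\Delta=\big\langle\nabla\mathcal L_N(\hat\theta_N)-\nabla\mathcal L_N(\theta^\star),\,\Delta\big\rangle. \tag{1}
$$

This identity is exact, so there is no remainder to estimate. The crude comparison $\bar H\succeq H/2$ turns it into a bound on $\|\Delta\|_H$.

### 3.2 *Project:* From the Whole Error to One Codeword

Assumption (A6) implies $\|v\|_H^2\ge c\mu_kp_k\|v_k\|_2^2$ for every vector $v$. This deterministic inequality accounts for all interactions between blocks, and leads to the main result.

**Theorem 1 (Frequency-Weighted Rate).**

*(a) Under (A1)–(A5), every block of an active codeword satisfies*

$$
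\|\hat{\boldsymbol\pi}_k-\boldsymbol\pi_k^\star\|_2=O_p\Big(\frac1{\sqrt{Np_k}}\Big)+O_p\Big(\frac1{\sqrt N}\Big)+O_p\Big(\frac{\varepsilon_N}{p_k}\Big), \tag{2}
$$

*and $1/\sqrt{Np_k}=(1+o_p(1))/\sqrt{N_k}$.*

*(b) Under (A1)–(A6), $Z_N=O_p(1)$ and, with probability tending to one, all such blocks satisfy*

$$
\|\hat{\boldsymbol\pi}_k-\boldsymbol\pi_k^\star\|_2\le\frac{2}{\sqrt{c\mu_k}}\left(\frac{Z_N}{\sqrt{Np_k}}+\frac{\varepsilon_N}{\sqrt{\lambda p_k}}\right). \tag{3}
$$

*Proof.* See Appendix A.2. ∎

Part (a) is the full conclusion of [1, Theorem 2], which assumes (A1)–(A9). It follows from the first step of our proof alone. However, $p_k$ is fixed, so the $O_p$ notation cannot distinguish a real dependence on $p_k$ from one absorbed by a constant. Part (b) displays the constants, and it implies (2) because $1/\sqrt{p_k}\le\sqrt w/p_k$.

Since $Z_N$ involves $H^{-1}$, one might suspect that it is large when some codeword is rare. The next result, which is not needed for Theorem 1, rules this out. Let $K$ be the number of codeword blocks, and let $V$ be the per-occurrence second-moment bound of (A8). Give the prior block the index $0$, and set $\mu_0=\lambda_{\min}(H_{00})$ and $V_0=\mathbb E\|\nabla_0\ell(\theta^\star)\|_2^2$.

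**Proposition 1 (Frequency-Free Constant).** *Under (A1), (A4), (A6) and (A8), for every $N$,*

$$
\big(\mathbb EZ_N^2\big)^{1/2}\le\sum_k\sqrt{\frac{wV}{c\mu_k}}+\Big(1+\frac K{\sqrt c}\Big)\sqrt{\frac{V_0}{\mu_0}},
$$

*where the sum runs over the codeword blocks.*

*Proof.* See Appendix A.3. ∎

Neither $\lambda$ nor any frequency appears on the right. The optimization term in (3) does contain $\lambda$. So do the second and third terms in the proof of [1], whose Steps 7 and 8 bound $H_{-k,-k}^{-1}$ through (A4). For completeness, Appendix A.4 recovers the three separate terms of [1], with constants given by (A6)–(A8).

## 4 Related Work

**Compositional Calibration.** The model, the assumptions and the rate (2) are due to Barbera et al. [1], who build on Dirichlet calibration [2]. They also use the segment-averaged Hessian, inverting it to prove consistency. We use it only as a quadratic form.

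**Hessian-Norm Bounds.** Hjort and Pollard [3] showed how convexity shortens the asymptotic analysis of M-estimators. The closest antecedent of our second step is the work of Ostrovskii and Bach [4], who control the error in the $H$-norm by the score in the $H^{-1}$-norm. They credit the least-squares version to Hsu, Kakade and Zhang [5]. In the terminology of [4], $\mathbb EZ_N^2$ is the *effective dimension*.

**Nuisance Parameters.** Projecting a full-parameter bound onto a target block is familiar from profile estimation; see Andresen and Spokoiny [6]. Their condition that the normalized cross-block information has norm at most $\rho<1$ is (A6) with $c=1-\rho^2$. We borrow these ideas, but use no theorem from these works.

## 5 Conclusion

The frequency-weighted rate follows from one scalar identity and one inequality for the population Hessian. The cross-block influence bound, the per-occurrence Hessian limits and the Lipschitz condition on the Hessian can all be dropped.

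**Limitations and Future Work.** Like the original theorem, our result is local, keeps the quantizer fixed, and assumes rather than verifies the curvature conditions. The bound in Proposition 1 grows with the codebook size. The sample size at which (3) starts to hold may also depend on the rarest codeword. Treating frequencies that decay with $N$ would require a quantitative version of $\bar H\succeq H/2$.

## References

[1] C. Barbera, L. Perini, G. De Toni, A. Passerini and A. Pugnana. Divide et Calibra: Multiclass local calibration via vector quantization. arXiv:2605.21060, 2026.

[2] M. Kull, M. Perello-Nieto, M. Kängsepp, T. Silva Filho, H. Song and P. Flach. Beyond temperature scaling: Obtaining well-calibrated multiclass probabilities with Dirichlet calibration. *NeurIPS*, 2019.

[3] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University, 1993.

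[4] D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15, 2021. arXiv:1810.06838.

[5] D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. *COLT*, 2012.

[6] A. Andresen and V. Spokoiny. Critical dimension in profile semiparametric estimation. *Electronic Journal of Statistics*, 8, 2014. arXiv:1303.4640.

## A Proofs

### A.1 Assumptions

Let $\Theta$ be a compact convex neighborhood of $\theta^\star$. We list only the parts of the assumptions of [1] that we use.

- **(A1)** The loss is twice continuously differentiable on a neighborhood of $\Theta$, and its first two derivatives have integrable envelopes. By dominated convergence, derivatives commute with expectation and $\nabla^2\mathcal L$ is continuous.
- **(A2)** $\eta_N:=\sup_{\theta\in\Theta}\|\nabla^2\mathcal L_N(\theta)-\nabla^2\mathcal L(\theta)\|_{\rm op}\xrightarrow{p}0$.
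- **(A3)** $\|\nabla\mathcal L_N(\theta^\star)-\nabla\mathcal L(\theta^\star)\|_2=O_p(N^{-1/2})$.
- **(A4)** The point $\theta^\star$ minimizes $\mathcal L$ on $\Theta$, and $\nabla^2\mathcal L\succeq\lambda I$ on $\Theta$ for some $\lambda>0$.
- **(A5)** $\|\nabla\mathcal L_N(\hat\theta_N)\|_2\le\varepsilon_N\xrightarrow{p}0$, and $\mathbb P(\hat\theta_N\in\Theta)\to1$.
- **(A6)** For some $c\in(0,1]$ and every codeword block, $S_k:=H_{kk}-H_{k,-k}H_{-k,-k}^{-1}H_{-k,k}\succeq cH_{kk}$.

The bounds (2) and (3) use no probabilistic input beyond these conditions. They therefore hold under whichever conditional law the conditions are imposed.

The next two assumptions appear only in Appendices A.3 and A.4.

- **(A7)** For some $M<\infty$ and every codeword block, $\|(H_{k,-k}/p_k)H_{-k,-k}^{-1}\|_{\rm op}\le M$.
- **(A8)** Write $\nabla_k\ell(\theta^\star)=\sum_{i=1}^w\mathbf 1\{s(i)=k\}\,g_i^{(k)}$, where $g_i^{(k)}$ is the contribution of slot $i$. These contributions have second moment at most $V<\infty$ per occurrence, meaning $\mathbb E\sum_i\mathbf 1\{s(i)=k\}\|g_i^{(k)}\|_2^2\le Vp_k$.

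### A.2 Proof of Theorem 1

Put $\Delta=\hat\theta_N-\theta^\star$, $g=\nabla\mathcal L_N(\theta^\star)$ and $e=\nabla\mathcal L_N(\hat\theta_N)$. Then $\|e\|_2\le\varepsilon_N$. The gradient of $\mathcal L$ vanishes at the interior minimizer $\theta^\star$, so (A3) gives $\|g\|_2=O_p(N^{-1/2})$. Since $H\succeq\lambda I$, it follows that $Z_N\le\sqrt{N/\lambda}\,\|g\|_2=O_p(1)$.

**Step 1: Pairing in the Euclidean norm.** Work on the event $\{\hat\theta_N\in\Theta,\ \eta_N\le\lambda/2\}$, whose probability tends to one. Let

$$
\bar H=\int_0^1\nabla^2\mathcal L_N(\theta^\star+t\Delta)\,dt.
$$

The fundamental theorem of calculus gives $\bar H\Delta=e-g$, and hence (1). The segment lies in $\Theta$, so $\bar H\succeq(\lambda/2)I$ by (A4). Applying Cauchy–Schwarz to (1) yields

$$
\|\Delta\|_2\le\frac2\lambda\big(\|g\|_2+\varepsilon_N\big). \tag{4}
$$

As $\|\Delta_k\|_2\le\|\Delta\|_2$ and $\varepsilon_N\le w\varepsilon_N/p_k$, this proves (2). The law of large numbers gives $N_k/N\xrightarrow{p}p_k$, which completes part (a).

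**Step 2: Pairing in the Hessian norm.** By (4), $\Delta\xrightarrow{p}0$. Continuity of $\nabla^2\mathcal L$ and (A2) then give

$$
\|\bar H-H\|_{\rm op}\le\eta_N+\sup_{0\le t\le1}\|\nabla^2\mathcal L(\theta^\star+t\Delta)-H\|_{\rm op}\xrightarrow{p}0.
$$

Thus, with probability tending to one, $\bar H\succeq H-(\lambda/2)I\succeq H/2$. On that event, (1) and Cauchy–Schwarz give $\tfrac12\|\Delta\|_H^2\le\|e-g\|_{H^{-1}}\|\Delta\|_H$. Since $\|e\|_{H^{-1}}\le\varepsilon_N/\sqrt\lambda$, we obtain

$$
\|\Delta\|_H\le2\Big(\frac{Z_N}{\sqrt N}+\frac{\varepsilon_N}{\sqrt\lambda}\Big). \tag{5}
$$

**Step 3: Projection.** For any vector $v$, completing the square gives

$$
\|v\|_H^2=v_k^\top S_kv_k+\big\|v_{-k}+H_{-k,-k}^{-1}H_{-k,k}v_k\big\|_{H_{-k,-k}}^2 .
$$

By (A6) and the definition of $\mu_k$,

$$
\|v\|_H^2\ \ge\ c\,\|v_k\|_{H_{kk}}^2\ \ge\ c\mu_kp_k\|v_k\|_2^2. \tag{6}
$$

Taking $v=\Delta$ and using (5) proves (3). ∎

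### A.3 Proof of Proposition 1

Let $G=\nabla\ell(\theta^\star)$ be the gradient for one sample. It is centered and the samples are i.i.d., so $\mathbb EZ_N^2=\mathbb E\|G\|_{H^{-1}}^2$.

Take $v$ with $\|v\|_H=1$. By (6), each codeword block satisfies $\|v_k\|_2\le(c\mu_kp_k)^{-1/2}$ and $\|v_k\|_{H_{kk}}\le c^{-1/2}$. Subtracting these blocks from $v$ leaves the prior block, so the triangle inequality for $\|\cdot\|_H$ gives

$$
\sqrt{\mu_0}\,\|v_0\|_2\le\|v_0\|_{H_{00}}\le1+K/\sqrt c.
$$

Splitting the inner product into blocks, we find

$$
\|G\|_{H^{-1}}=\sup_{\|v\|_H=1}\langle G,v\rangle\le\sum_k\frac{\|G_k\|_2}{\sqrt{c\mu_kp_k}}+\Big(1+\frac K{\sqrt c}\Big)\frac{\|G_0\|_2}{\sqrt{\mu_0}}.
$$

Each $G_k$ is a sum of $w$ terms, so Cauchy–Schwarz and (A8) give $\mathbb E\|G_k\|_2^2\le wVp_k$, whatever the dependence between slots. Now take $L^2$ norms in the last display and apply Minkowski's inequality. Every $p_k$ cancels, leaving the stated bound. ∎

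### A.4 Recovering the Three Separate Terms

This remark is not part of the proof of Theorem 1. It shows that the decomposition of [1] remains available under (A1)–(A8), by applying their elimination to the deterministic matrix $H$.

Put $r=e+(H-\bar H)\Delta$, so that $H\Delta=r-g$. By (4) and Step 2,

$$
\|r\|_2\le(1+o_p(1))\,\varepsilon_N+o_p(N^{-1/2}).
$$

Block multiplication gives $S_k\Delta_k=(r-g)_k-H_{k,-k}H_{-k,-k}^{-1}(r-g)_{-k}$. Using (A6), (A7) and $p_k\le w$, we get

$$
c\mu_k\|\Delta_k\|_2\le\frac{\|g_k\|_2}{p_k}+M\|g\|_2+(1+Mw)\frac{\|r\|_2}{p_k}.
$$

By Appendix A.3, $\mathbb E\|g_k\|_2^2\le wVp_k/N$, so the first term has root mean square at most $\sqrt{wV/(Np_k)}$. The second term is $O_p(N^{-1/2})$. The third is at most $(1+Mw+o_p(1))\,\varepsilon_N/p_k+o_p(N^{-1/2})$. These are the block-gradient, leakage and optimization terms of [1].
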